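# Estimating a covariance operator from below

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the covariance operator $\Sigma$ of a random vector in a separable Hilbert space can be approximated by an estimator lying below it as a quadratic form. We construct an estimator that lies below $\Sigma$ with prescribed probability under every law, and that has the optimal dimension-free accuracy whenever the kurtosis $\kappa$ happens to be finite. For every spectrum and every sufficiently small concave Lipschitz tolerance $g$, we find, up to universal constants, the sample size needed to obtain $\Sigma-g(\Sigma)\preceq\widehat\Sigma\preceq\Sigma$. It follows that requiring the estimator to be positive brings back the ambient dimension $d$, through an additional error $\kappa d/n$. For Gaussian laws of small effective rank the optimal relative error is asymptotically $d/(n+d)$. In infinite dimension the only positive lower bound is zero.

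**Contents.** 1. Introduction · 2. Lower bounds for the eigenvalues · 3. Lower bounds for the operator · 4. Proofs · A. Concave functions of operators

## 1. Introduction

Principal Component Analysis (PCA) keeps a few directions of a dataset and justifies this choice by the variance they carry. Let the data be independent copies of a centered random vector $X$ in a real separable Hilbert space $\mathcal H$, with $\mathbb E\|X\|^2<\infty$. All these variances are read from the covariance operator
$$\Sigma=\mathbb E[X\otimes X],\qquad N(\theta)=\langle\Sigma\theta,\theta\rangle=\mathbb E\langle\theta,X\rangle^2 .$$

For Gaussian data, the empirical covariance approximates $\Sigma$ in operator norm at a rate governed by the trace and not by the dimension (Koltchinskii, Lounici [12]). Catoni [5] and Giulini [8] built PAC-Bayesian estimators that only require a bound on the kurtosis
$$\kappa=\sup_{N(\theta)>0}\mathbb E\langle\theta,X\rangle^4/N(\theta)^2 .$$
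The Gaussian rate is now known to be attainable under this assumption (Catoni, Giulini [6], Abdalla, Zhivotovskiy [1], Oliveira, Rico [15]). Ostrovskii and Rudi [16] bound the error relative to a ridge regularization of $\Sigma$, losing a logarithmic factor.

Our starting point is Giulini's robust PCA [9]. It rests on an estimator satisfying, for all unit vectors $u$,
$$|\langle(\widehat\Sigma-\Sigma)u,u\rangle|\le B(\langle\Sigma u,u\rangle),\tag{1.1}$$
where $B(x)$ has order $\sqrt{x/n}+1/n$. It ends with the shrunken estimator $[\widehat\Sigma-B(\widehat\Sigma)]_+$, each eigenvalue of which is below the corresponding eigenvalue of $\Sigma$. This suggests a question.

*Can an estimator lie below $\Sigma$ itself, and what do we need to know about the law to guarantee it?*

We write $Q\preceq\Sigma$ when $\Sigma-Q$ is positive semi-definite. Such a bound certifies at once the variance explained by every subspace, including subspaces chosen from the data. The error bars in the works above involve $\kappa$, even when the estimator does not, as in [15]. No sample can bound $\kappa$, since a tiny mass placed far away goes unnoticed (Bahadur, Savage [2]). Computable two-sided bounds of Bernstein type exist (Martinez-Taboada, Ramdas [13]), but they require bounded observations and carry a logarithm of the intrinsic dimension.

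Our answer has three parts.

1. A lower bound requires no knowledge of the law. It can be valid for all laws and still be as accurate, up to constants, as if $\kappa$ were known.
2. The function $B$ in (1.1) cannot be moved inside the scalar product. We determine which functions can, for every spectrum.
3. A dimension-free lower bound cannot be a positive operator. We compute the cost of positivity.

Section 2 gives lower bounds for the directional variances and the eigenvalues. Section 3 treats general tolerances and positivity. The proofs are in Section 4, and Appendix A contains two operator inequalities. Our results are statistical: we claim neither computational efficiency nor good numerical constants.

## 2. Lower bounds for the eigenvalues

Let $X_1,\dots,X_n$ be the sample, $\mathcal S$ the unit sphere, and $\lambda_1\ge\lambda_2\ge\dots$ the eigenvalues of $\Sigma$. We fix $\epsilon\in(0,1)$ and put
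$$\ell=\log(20/\epsilon),\qquad \kappa_p=\sup_{N(\theta)>0}\frac{\mathbb E|\langle\theta,X\rangle|^p}{N(\theta)^{p/2}},$$
so that $\kappa=\kappa_4$. These suprema may be infinite. The letters $C,c$ denote universal positive constants, and $\asymp$ means equality up to such constants. The operator norm is $\|\cdot\|_\infty$, and scalars stand for multiples of the identity. If the mean is unknown, one uses the sample $(X_{2i}-X_{2i-1})/\sqrt2$.

### 2.1 Background

The mean of a non-negative variable $Y$ has a lower confidence bound under no assumption, because $\mathbb E\prod_i(1+Y_i)=(1+\mathbb EY)^n$ (see Kaplan [10]). We make this uniform in the direction through the Gaussian perturbations of [5, 8], with an empirical second-order term as in Mhammedi, Grünwald, Guedj [14].

In [5, 8] the perturbation is paid for by terms involving $\kappa$. We use instead a trigonometric influence function, for which Gaussian smoothing can be undone exactly. (Bahmani [3] uses the characteristic function for robust mean estimation.) The remaining cost depends only on the norms of the observations. It plays, in closed form, the role of an empirical Rademacher penalty [11].

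Let
$$\psi(a)=2(1-\cos a)(2\cos a-1),\qquad \widehat K(s)=\sum_{i=1}^n\min\Big\{1,\frac{\|X_i\|^4}{s^2}\Big\},$$
and define, for $u\in\mathcal S$,
$$\widehat N(u)=\sup_{\alpha,s>0}\ \frac1{n\alpha^2}\Big[\sum_{i=1}^n\psi(\alpha\langle u,X_i\rangle)-s\alpha^2-48\big(\widehat K(s)+\ell\big)\Big].\tag{2.1}$$
This depends only on the sample and on $\epsilon$. It is a bounded function of $u$, since $\psi(a)\le a^2$. Letting $\alpha\to\infty$ and then $s\to0$ shows that $\widehat N\ge0$.

### 2.2 Main results

**Proposition 2.1.** *Whatever the law of $X$, with probability at least $1-\epsilon$, for all $u\in\mathcal S$,*
$$N(u)-B(N(u))\le\widehat N(u)\le N(u),$$
*where*
$$B(x)=C\inf_{2\le p\le4}(\kappa_px)^{2/p}\Big(\frac{\mathrm{Tr}(\Sigma)+\ell x}{n}\Big)^{1-2/p}\ \le\ C\sqrt{\frac{\kappa x\,(\mathrm{Tr}(\Sigma)+\ell x)}{n}}.$$

The moments of the law thus affect only the tightness of the bound, never its validity. To pass to eigenvalues, put
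$$\widetilde\lambda_i=\sup_{\dim E=i}\ \inf_{u\in E\cap\mathcal S}\widehat N(u).$$
To pass to an operator, put $\delta(M)=\sup_{u\in\mathcal S}|\widehat N(u)-\langle Mu,u\rangle|$. Among the symmetric operators with range in the span of the sample, let $\widehat M$ be the minimizer of $\delta$ of least Hilbert–Schmidt norm. Define
$$\widehat\Sigma_-=\widehat M-\delta(\widehat M).$$

**Corollary 2.1.** *Whatever the law of $X$, with probability at least $1-\epsilon$,*
$$\lambda_i-B(\lambda_i)\le\widetilde\lambda_i\le\lambda_i\quad\text{for all }i,\qquad\text{and}\qquad \Sigma-3B(\lambda_1)\preceq\widehat\Sigma_-\preceq\Sigma .$$

Both results are proved in Section 4.2. The eigenvalues are estimated with the accuracy of [9], and the operator with the accuracy of [1, 15] for uncontaminated samples. In addition, the right-hand inequalities are confidence statements that can be used with no information on the law.

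## 3. Lower bounds for the operator

The estimator $\widehat\Sigma_-$ subtracts the same amount in all directions. We would like to subtract less where the variance is small.

Call *tolerance* a function $g:[0,\infty)\to[0,\infty)$ that is concave, non-decreasing, $1$-Lipschitz and not identically zero. We look for an estimator $Q$ such that
$$\Sigma-g(\Sigma)\preceq Q\preceq\Sigma.\tag{3.1}$$
For $\Sigma\neq0$, the difficulty is measured by
$$w=\max\Big\{1,\frac{\lambda_1}{g(\lambda_1)}\Big\},\qquad W=\sum_{\lambda_i>0}\frac{\lambda_i}{g(\lambda_i)}.$$

We describe the estimator for a sample of size $2n$. Let $\sigma=g(0)$ and $\nu(M)=\mathrm{Tr}[M(M+\sigma)^{-1}]$, read as the rank of $M$ when $\sigma=0$. From the first half of the sample, compute
$$G=\frac1n\sum_{i=1}^nX_i\otimes X_i,\qquad F(\theta)=\frac2n\sum_{i=1}^n(1-\cos\langle\theta,X_i\rangle),\qquad \rho=\frac{768\,(\nu(G)+2\ell)}{n}.$$
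Say that $A\succeq0$ is *compatible* if
$$|F(\theta)-\langle A\theta,\theta\rangle|\le\rho/4\quad\text{whenever}\quad\langle(A+\sigma)\theta,\theta\rangle\le\rho.$$
Choose a compatible $A$ with range in the span of $X_1,\dots,X_n$, or $A=0$ if there is none. This is a choice in a closed subset of a finite-dimensional space, and it can be made measurably. Put $D=g(A+\sigma)$.

For $n<i\le2n$, let $Y_i=D^{-1/2}X_i$ if $X_i\in\mathrm{Im}(D)$, the inverse being taken on $\mathrm{Im}(D)$, and let $Y_i=0$ otherwise. The estimator is
$$\widehat\Sigma_g=D^{1/2}\,\widehat\Sigma_-(Y_{n+1},\dots,Y_{2n})\,D^{1/2}.$$
Its only inputs are the sample, $g$ and $\epsilon$.

**Proposition 3.1.** *Whatever the law of $X$, we have $\widehat\Sigma_g\preceq\Sigma$ with probability at least $1-\epsilon$. If*
$$n\ge C\kappa\,w\,(W+w\ell),\tag{3.2}$$
*then $\widehat\Sigma_g$ satisfies (3.1) with probability at least $1-2\epsilon$.*

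The proof is in Section 4.3. For example, take $g(x)=\beta(x+\tau)$ with $\beta\le1$. Relative accuracy $\beta$ is then reached as soon as
$$n\ge C\kappa\beta^{-2}\big(\mathrm{Tr}[\Sigma(\Sigma+\tau)^{-1}]+\ell\big).$$
In [16], where the estimator is computationally efficient, this trace is multiplied by a logarithmic factor.

Condition (3.2) is necessary for each spectrum. This remains true if $\kappa$ is known, the eigenvalues are known within a factor $2$, and errors of both signs are allowed.

**Proposition 3.2.** *Let $\kappa\ge3$ and $\epsilon\le1/8$. Let $g$ be a tolerance and $(\lambda_i)_{i\le\dim\mathcal H}$ a non-zero, non-negative, non-increasing summable sequence with $w\ge5000$. Suppose that an estimator $Q$ based on $n$ observations satisfies*
$$-2g(\Sigma)\preceq Q-\Sigma\preceq2g(\Sigma)$$
*with probability at least $1-\epsilon$, under every centered law of kurtosis at most $\kappa$ whose $i$-th eigenvalue lies in $[\lambda_i/2,2\lambda_i]$ for all $i$. Then $n\ge c\kappa\,w\,(W+w\ell)$.*

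The proof is in Section 4.4. We draw two consequences, proved in Section 4.5. In both, $\kappa\ge3$, $\epsilon\le1/8$ and $1\le r\le\dim\mathcal H$. We denote by $\mathcal P(r,\kappa)$ the set of centered laws with kurtosis at most $\kappa$, $\|\Sigma\|_\infty\le1$ and $\mathrm{Tr}(\Sigma)\le r$.

**Corollary 3.1.** *Let $\dim\mathcal H=\infty$ and let $g$ be a tolerance with $g(1)\le1/20000$. The smallest sample size at which (3.1) can be achieved with probability $1-\epsilon$ throughout $\mathcal P(r,\kappa)$ is, up to universal constants,*
$$\frac{\kappa}{g(1)}\Big(\frac{r}{g(0)}+\frac{\ell}{g(1)}\Big).$$

The errors at the two ends of the spectrum therefore obey $g(0)g(1)\ge c\kappa r/n$. The function $B$ of (1.1) is dominated by a tolerance $g(x)=a\sqrt{(x+a^2/n)/n}$ with $a$ independent of $n$, for which $g(0)g(1)$ has order $n^{-3/2}$. Hence, for large $n$, no estimator satisfies $\pm(Q-\Sigma)\preceq B(\Sigma)$ throughout the class, although (1.1) can be achieved.

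We now turn to positivity. Given a class $\mathcal P$, let $\Delta_+(\mathcal P)$ be the infimum of those $\Delta$ for which some estimator based on $n$ observations satisfies
$$0\preceq\widetilde\Sigma\preceq\Sigma\qquad\text{and}\qquad\|\Sigma-\widetilde\Sigma\|_\infty\le\Delta$$
with probability at least $1-\epsilon$ under every law in $\mathcal P$.

**Corollary 3.2.** *For $\mathcal H=\mathbb R^d$,*
$$\Delta_+(\mathcal P(r,\kappa))\asymp\min\Big\{1,\ \sqrt{\frac{\kappa(r+\ell)}{n}}+\frac{\kappa d}{n}\Big\}.$$
*This rate is attained by a positive estimator that lies below $\Sigma$ with probability at least $1-\epsilon$ under every law.*

The last term has a simple origin. For invertible $\Sigma$, we have $v\otimes v\preceq\Sigma$ exactly when $\langle\Sigma^{-1}v,v\rangle\le1$. Each coordinate of an estimated principal component adds about $\kappa/n$ to this quantity, however small its variance. For Gaussian laws we can identify the exact loss.

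**Proposition 3.3.** *Let $\mathcal G(r)$ be the set of centered Gaussian laws on $\mathbb R^d$ with $\|\Sigma\|_\infty\le1$ and $\mathrm{Tr}(\Sigma)\le r$. Fix $\epsilon\in(0,1)$ and let $n\to\infty$, with $1\le r=o(n)$ and $d=d(n)$ arbitrary. Then*
$$\Delta_+(\mathcal G(r))=\frac d{n+d}+o(1).$$

The proof, in Section 4.6, shrinks the empirical eigenvalues as in [9] and then multiplies them by about $n/(n+d)$. We do not know whether this constant can be reached by an estimator valid under all laws.

In infinite dimension the obstruction holds at every single Gaussian law of infinite rank, and not only in the worst case.

**Proposition 3.4.** *Let $\Sigma$ be a covariance operator of infinite rank. Suppose that, for every covariance operator $\Sigma'\preceq\Sigma$, an estimator satisfies $0\preceq\widetilde\Sigma\preceq\Sigma'$ with probability at least $1-\epsilon$ under $\mathcal N(0,\Sigma')$. Then $\widetilde\Sigma=0$ with probability at least $1-\epsilon$ under $\mathcal N(0,\Sigma)$.*

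The proof is in Section 4.7. In particular, the eigenvalue inequalities satisfied by the shrunken estimator of [9] cannot be strengthened to an operator inequality, whatever non-trivial shrinkage is used.

## 4. Proofs

We use two standard facts. First, Minkowski's inequality gives, for every bounded $M\succeq0$ and $p\ge2$,
$$\mathbb E\langle MX,X\rangle^{p/2}\le\kappa_p\,\mathrm{Tr}(M\Sigma)^{p/2}.\tag{4.1}$$

Second, a non-negative function $Z$ of independent variables is *self-bounding* if there are functions $Z_i$, not depending on the $i$-th variable, such that $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. In that case $\log\mathbb Ee^{xZ}\le(e^x-1)\mathbb EZ$ for all real $x$ [4, Theorem 6.12]. Taking $x=\pm1$, each of the inequalities
$$\tfrac12\mathbb EZ-t\le Z,\qquad Z\le2\,\mathbb EZ+t\tag{4.2}$$
fails with probability at most $e^{-t}$. This applies to $Z=\widehat K(s)$.

We write $K(s)=\mathbb E\widehat K(s)$, extend $\widehat K$ and $K$ to $s=0$ by continuity, and put
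$$R(\theta)=\mathbb E\min\{\langle\theta,X\rangle^2,\langle\theta,X\rangle^4\}.$$

### 4.1 Two technical lemmas

**Lemma 4.1.** *Fix $s\ge0$ and $t>0$. With probability at least $1-e^{-t}$, for all $\theta\in\mathcal H$,*
$$\sum_{i=1}^n\psi(\langle\theta,X_i\rangle)\le nN(\theta)+s\|\theta\|^2+4\widehat K(s)+2t.\tag{4.3}$$
*With probability at least $1-2e^{-t}$, for all $\theta\in\mathcal H$,*
$$|F(\theta)-N(\theta)|\le9R(\theta)+\frac{s\|\theta\|^2+8K(s)+4\widehat K(s)+2t}{n}.\tag{4.4}$$

*Proof.* Suppose first that $\dim\mathcal H<\infty$ and $s>0$. Let $\pi_\theta=\mathcal N(\theta,s^{-1}I)$, whose Kullback divergence from $\pi_0$ is $s\|\theta\|^2/2$. For a bounded measurable $f$, the Donsker–Varadhan formula and Markov's inequality give, with probability at least $1-e^{-t}$, for all $\theta$,
$$\int\Big[\sum_if(\xi,X_i)-n\log\mathbb Ee^{f(\xi,X)}\Big]d\pi_\theta(\xi)\le\frac{s\|\theta\|^2}2+t.\tag{4.5}$$

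For $x\in\mathcal H$, write $a=\langle\theta,x\rangle$, $\varphi=1-\cos a$, $b=\|x\|^2/s$ and $\iota=\mathbf 1\{b\le1\}$. A subscript $i$ means $x=X_i$. Define
$$y(\xi,x)=\iota\,\big(1-e^{b/2}\cos\langle\xi,x\rangle\big)\in[-2/3,\,3].$$
Under $\pi_\theta$, the variable $\langle\xi,x\rangle$ has law $\mathcal N(a,b)$. Hence $\int y\,d\pi_\theta=\iota\varphi$ and
$$\int y^2d\pi_\theta=\iota\big[\varphi^2+\cosh b-1+(1-e^{-b})\sin^2a\big]\le\iota(\varphi+b)^2\le2\iota(\varphi^2+b^2),$$
where we used $\sin^2a\le2\varphi$ and $\cosh b-1\le b^2$ for $b\le1$.

For $y\ge-2/3$ we have $e^{y-y^2}\le1+y$. Taking $f=y-y^2$ in (4.5) therefore gives
$$\sum_i\iota_i(\varphi_i-2\varphi_i^2-2b_i^2)\le n\,\mathbb E[\iota\varphi]+\frac{s\|\theta\|^2}2+t.$$
We may add the negative terms $\varphi_i-2\varphi_i^2-2$ on the left for the indices with $\iota_i=0$. Since $\psi(a)=2(\varphi-2\varphi^2)$ and $\varphi\le a^2/2$, we obtain (4.3).

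For $|y|\le3$ we have $e^{\pm y}\le1\pm y+2y^2$. Taking $f=\pm y$ gives
$$\Big|\sum_i\iota_i\varphi_i-n\mathbb E[\iota\varphi]\Big|\le4n\,\mathbb E[\varphi^2+\iota b^2]+\frac{s\|\theta\|^2}2+t.$$
Removing the indicators on the left costs at most $2\widehat K(s)+2n\mathbb P(b>1)$. Moreover $4n\mathbb E[\iota b^2]+2n\mathbb P(b>1)\le4K(s)$. Both $\varphi^2$ and $|2\varphi-a^2|$ are at most $\min\{a^2,a^4\}$, so multiplying by $2/n$ gives (4.4).

For the general case, project the data on an increasing sequence of finite-dimensional subspaces with dense union, and replace $s$ by $s+1/k$ at step $k$. The upper limit of the corresponding events satisfies the same probability bound. On it, (4.3) and (4.4) pass to the limit for every $\theta$. ∎

**Lemma 4.2.** *Let $m=\nu(\Sigma)+\ell$ and suppose that $\kappa\,\nu(\Sigma)\le n$. With probability at least $1-2e^{-\ell}$,*
$$m/6\le\nu(G)+2\ell\le3m.$$

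*Proof.* Let $\sigma>0$ first. Put $Z=\nu(G)$, $G_i=G-X_i\otimes X_i/n$ and $q_i=\langle(G_i+\sigma)^{-1}X_i,X_i\rangle/n$. The Sherman–Morrison formula gives
$$Z=\sum_i\frac{q_i}{1+q_i},\qquad 0\le Z-\nu(G_i)=\frac{\sigma\|(G_i+\sigma)^{-1}X_i\|^2}{n(1+q_i)}\le\frac{q_i}{1+q_i}.$$
Thus $Z$ is self-bounding. By concavity, $\mathbb EZ\le\nu(\Sigma)$.

Given $G_1$, the variable $q_1$ has mean $\tau=\mathrm{Tr}[\Sigma(G_1+\sigma)^{-1}]/n$. By (4.1), its second moment is at most $\kappa\tau^2$. The Cauchy–Schwarz inequality yields
$$\mathbb E\Big[\frac{q_1}{1+q_1}\,\Big|\,G_1\Big]\ge\frac\tau{1+\kappa\tau}\ge\frac12\min\{\tau,1/\kappa\}.$$
Now $n\tau+\nu(G_1)\ge\nu(\Sigma+G_1)\ge\nu(\Sigma)$, so both $n\tau$ and $n/\kappa$ are at least $\nu(\Sigma)-Z$. Hence $\mathbb EZ\ge(\nu(\Sigma)-\mathbb EZ)/2$, that is, $\mathbb EZ\ge\nu(\Sigma)/3$.

The self-bounding property and both bounds on $\mathbb EZ$ persist as $\sigma\downarrow0$. We conclude by (4.2). ∎

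### 4.2 Proofs of Proposition 2.1 and Corollary 2.1

For each integer $j\ge1$, let
$$s_j=\min\{s\ge0:K(s)\le j\},\qquad t_j=\ell+j/4.$$
These numbers are deterministic. We have $s_n=0$, and $K(s_j)=j$ whenever $s_j>0$. Consider the event on which, for every $j$, inequalities (4.3), (4.4) and both inequalities (4.2) for $\widehat K(s_j)$ hold with $(s,t)=(s_j,t_j)$. Its complement has probability at most $5\sum_je^{-t_j}\le20e^{-\ell}=\epsilon$.

Let $\Pi$ be the orthogonal projector on the span of the sample. We show that on this event, for all $u\in\mathcal S$ and $v\in\{u,\Pi u\}$,
$$N(v)-B(N(v))\le\widehat N(u)\le N(v).\tag{4.6}$$
Note that $\langle u,X_i\rangle=\langle v,X_i\rangle$ and $\|v\|\le1$.

*Upper bound.* Given $s>0$, let $j$ be the first index with $s_j\le s$. If $j>1$, then
$$\widehat K(s)\ge\widehat K(s_{j-1})\ge(j-1)/4-\ell.$$
In all cases $j\le4\widehat K(s)+4\ell+1$. Therefore
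$$4\widehat K(s_j)+2t_j\le8j+6t_j\le38\widehat K(s)+44\ell+9.5\le48\big(\widehat K(s)+\ell\big).$$
By (4.3) at $\theta=\alpha v$, every term of the supremum (2.1) is at most $N(v)$.

*Lower bound.* Given $s>0$, take $j=\lfloor K(s)\rfloor+1$, so that $s_j\le s$. We obtain $\widehat K(s)\le C(K(s)+\ell)$ and, for all $\theta$,
$$|F(\theta)-N(\theta)|\le9R(\theta)+C\,\frac{s\|\theta\|^2+K(s)+\ell}{n}.$$
Since $n^{-1}\sum_i\psi(\langle\theta,X_i\rangle)=F(2\theta)-3F(\theta)$ and $R(2\theta)\le16R(\theta)$, it follows that for all $\alpha,s>0$,
$$\widehat N(u)\ge N(v)-\frac C{n\alpha^2}\big[nR(\alpha v)+s\alpha^2+K(s)+\ell\big].$$
Let $x=N(v)$. We may assume $x>0$, as $\widehat N\ge0$. For $p\in[2,4]$ with $\kappa_p<\infty$, choose
$$m=\frac{\mathrm{Tr}(\Sigma)}x+\ell,\qquad\mu=\Big(\frac m{n\kappa_p}\Big)^{2/p},\qquad\alpha^2=\frac\mu x,\qquad s=\frac m{\alpha^2}.$$
Then $nR(\alpha v)\le n\kappa_p\mu^{p/2}=m$. By (4.1), $K(s)\le n\kappa_p(\mathrm{Tr}(\Sigma)/s)^{p/2}\le m$. The bracket is thus at most $4m$, and
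$$\frac m{n\alpha^2}=x\,\kappa_p^{2/p}(m/n)^{1-2/p}.$$
This proves (4.6), and with it the proposition.

The Courant–Fischer formula gives $\widetilde\lambda_i\le\lambda_i$. The function $x\mapsto(x-B(x))_+$ is non-decreasing, because $B(x)/x$ is non-increasing. Taking for $E$ the span of the first $i$ eigenvectors gives $\widetilde\lambda_i\ge\lambda_i-B(\lambda_i)$.

Finally, $B$ is non-decreasing, so (4.6) with $v=\Pi u$ gives $\delta(\widehat M)\le\delta(\Pi\Sigma\Pi)\le B(\lambda_1)$. The corollary follows from
$$\widehat N(u)-2\delta(\widehat M)\le\langle\widehat\Sigma_-u,u\rangle\le\widehat N(u).\qquad∎$$

Centering was not used, so these results hold for $\mathbb E[X\otimes X]$ under any law with a finite second moment.

### 4.3 Proof of Proposition 3.1

Condition on the first half of the sample, and let $\Sigma_Y=\mathbb E[Y\otimes Y]$. Whatever $A$ is,
$$D^{1/2}\Sigma_YD^{1/2}=\mathbb E\big[X\otimes X\,\mathbf 1\{X\in\mathrm{Im}(D)\}\big]\preceq\Sigma.\tag{4.7}$$
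Corollary 2.1 then gives the first claim.

Assume now (3.2). Since $g(x)\le x+\sigma$, we have $\nu(\Sigma)\le W$. With $m=\nu(\Sigma)+\ell$, we may therefore take $\kappa m/n$ smaller than any prescribed universal constant.

Apply (4.4) to $(\Sigma+\sigma)^{-1/2}X$, with $s=n/16$ and $t=\ell$. If $\sigma=0$, the inverse is taken on the finite-dimensional range of $\Sigma$. By (4.1), the corresponding $K(s)$ is at most $256\kappa\,\nu(\Sigma)^2/n\le\nu(\Sigma)$. Put $N_\sigma(\theta)=N(\theta)+\sigma\|\theta\|^2$. Using (4.2) and Lemma 4.2, with probability at least $1-5e^{-\ell}$,
$$|F(\theta)-N(\theta)|\le9\kappa N_\sigma(\theta)^2+\frac{N_\sigma(\theta)}{16}+\frac{16m}n\quad\text{for all }\theta,\qquad\frac{128m}n\le\rho\le\frac{2304m}n.$$
We may assume $9\kappa\rho\le1/16$, and then $\Sigma$ is compatible.

Let $\Pi$ be the projector on the span of the first half. Then $\Pi\Sigma\Pi$ is compatible too, because $F(\theta)=F(\Pi\theta)$ and $\|\Pi\theta\|\le\|\theta\|$. The selected $A$ is therefore compatible.

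Consider the two numbers $N_\sigma(\theta)$ and $\langle(A+\sigma)\theta,\theta\rangle$. Unless both vanish, rescale $\theta$ so that the larger one equals $\rho$. By compatibility they differ by at most $\rho/2$. Hence
$$\tfrac12(\Sigma+\sigma)\preceq A+\sigma\preceq2(\Sigma+\sigma),$$
and Lemma A.1 gives $\frac14g(\Sigma)\preceq D\preceq8g(\Sigma)$.

In particular $X\in\mathrm{Im}(D)$ almost surely, and (4.7) is an equality. The vector $Y$ has kurtosis at most $\kappa$. As $x/g(x)$ is non-decreasing, $\Sigma\preceq w\,g(\Sigma)$, and we get
$$\|\Sigma_Y\|_\infty\le4w,\qquad\mathrm{Tr}(\Sigma_Y)\le4W.$$
By Corollary 2.1 and (3.2), with conditional probability at least $1-\epsilon$,
$$0\preceq\Sigma-\widehat\Sigma_g\preceq C\sqrt{\kappa w(W+w\ell)/n}\ D\preceq D/8\preceq g(\Sigma).\qquad∎$$

### 4.4 Proof of Proposition 3.2

Let $(e_i)$ be an orthonormal basis, $\Sigma_0=\sum_i\lambda_ie_i\otimes e_i$, and $w_i=\lambda_i/g(\lambda_i)$ when $\lambda_i>0$. Thus $w_1=w$. Let $h$ be a sequence supported on finitely many indices with $\lambda_i>0$, such that
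$$\sum_iw_ih_i^2\le1.\tag{4.8}$$
Take independent standard normal variables $z_i$ and an independent Bernoulli variable $\zeta$ of mean $3/\kappa$. Let $P_h$ be the law of
$$\sqrt{\kappa/3}\ \zeta\sum_i\sqrt{\lambda_i}\,(z_i+h_iz_1)\,e_i.$$
Its kurtosis is $\kappa$. Its covariance is $\Sigma_h=T\Sigma_0T^*$, where $Tx=x+\langle x,e_1\rangle v$ and $v=\sum_ih_i\sqrt{\lambda_i/\lambda_1}\,e_i$. Since $\lambda_i/\lambda_1\le w_i/w$, we have $\|v\|^2\le1/w\le1/16$. The eigenvalues of $\Sigma_h$ are thus within a factor $2$ of the $\lambda_i$, and $P_h$ belongs to the class.

By (4.8) and the Cauchy–Schwarz inequality, $\lambda_1v\otimes v\preceq g(\Sigma_0)\preceq\Sigma_0+\sigma$. Hence
$$\Sigma_h\preceq2\Sigma_0+2\lambda_1v\otimes v\preceq4(\Sigma_0+\sigma),$$
and Lemma A.1 gives $g(\Sigma_h)\preceq16g(\Sigma_0)$. With probability at least $1-\epsilon$ under $P_h$, we therefore have
$$\pm(Q-\Sigma_h)\preceq32\,g(\Sigma_0).\tag{4.9}$$

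*The term $\kappa w^2\ell$.* Compare $h=0$ with $h=(33/w,0,0,\dots)$. The $(1,1)$ entries of the two covariances differ by at least $66g(\lambda_1)$, so the two events (4.9) are disjoint. The Kullback divergence between the laws of the samples is at most $(3n/\kappa)(33/w)^2$. By the Bretagnolle–Huber inequality [18, Chapter 2], it is at least $\log(1/(4\epsilon))\ge c\ell$. Thus $n\ge c\kappa w^2\ell$.

*The term $\kappa wW$.* Fix $k\ge2$ with $\lambda_k>0$. If there is none, then $W=w$ and we are done. Put
$$W_k=\sum_{i=2}^kw_i,\qquad\eta^2=\min\Big\{\frac1{W_k},\frac\kappa{48n}\Big\}.$$
Draw $h_2,\dots,h_k$ independently and uniformly in $\{-\eta,\eta\}$, the other coordinates being zero. Let $\widehat h_i=\langle Qe_1,e_i\rangle/\sqrt{\lambda_1\lambda_i}$.

On the event (4.9), the $k\times k$ matrix with entries $\langle(Q-\Sigma_h)e_j,e_i\rangle/\sqrt{g(\lambda_i)g(\lambda_j)}$ has norm at most $32$. Its first column gives
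$$w\sum_{i=2}^kw_i(\widehat h_i-h_i)^2\le1024.$$
We conclude by Assouad's argument. Changing one sign moves the law of the sample by a Kullback divergence of at most $6n\eta^2/\kappa\le1/8$, hence by at most $1/4$ in total variation. So $\widehat h_i$ misses the sign of $h_i$ with probability at least $3/8$. Averaging the total weight of the missed signs, we get
$$\frac38W_k\le\frac{1024}{w\eta^2}+\epsilon W_k,\qquad\text{so that}\qquad wW_k\eta^2\le4096.$$
Since $w\ge5000$, this excludes $\eta^2=1/W_k$. Hence $n\ge c\kappa wW_k$. As $W=w+\sup_kW_k$, the two bounds together prove the proposition. ∎

### 4.5 Proofs of Corollaries 3.1 and 3.2

For the upper bounds we use Proposition 3.1 with $\epsilon/2$ in place of $\epsilon$ and two halves of the sample. This only changes the constants.

In Corollary 3.1, every law of the class has $w\le1/g(1)$ and $W\le r/g(0)$. For the converse, apply Proposition 3.2 to the spectrum made of $\lambda_1=1/4$ and $k\ge r$ eigenvalues equal to $r/(4k)$. All the laws involved lie in $\mathcal P(r,\kappa)$. We have $w\ge1/(4g(1))$ and $W\ge r/[4g(r/(4k))]$, and we let $k\to\infty$. This converse also covers errors of both signs.

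In Corollary 3.2, the zero estimator achieves $\Delta=1$. For $\Delta\le1$, take $g(x)=\min\{x,\Delta\}$. Then $w\le1/\Delta$ and $W\le d+r/\Delta$, so (3.2) follows from
$$n\ge C\kappa\Big(\frac d\Delta+\frac{r+\ell}{\Delta^2}\Big).\tag{4.10}$$
Here (3.1) reads $(\Sigma-\Delta)_+\preceq Q\preceq\Sigma$. We return $\widehat\Sigma_g$ if it is positive semi-definite, and $0$ otherwise.

Conversely, suppose that some $\Delta\le1/20000$ is achieved. By Lemma A.2, the estimator satisfies $0\preceq\Sigma-\widetilde\Sigma\preceq2g(\Sigma)$ with probability at least $1-\epsilon$. Apply Proposition 3.2 with $\lambda_i=1/4$ for $i\le r$ and $\lambda_i=1/(4d)$ for $r<i\le d$. Then $w=1/(4\Delta)$ and $W\ge\max\{d,r/(8\Delta)\}$. This gives (4.10) with $c$ in place of $C$. ∎

### 4.6 Proof of Proposition 3.3

Fix $\beta\in(0,1)$. Limits of random quantities below are in probability, uniformly over the class.

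*Upper bound.* Let
$$\widetilde\Sigma=(1-\beta)\frac n{n+d}\,(G-\beta)_+.$$
By [12], $\mathbb E\|G-\Sigma\|_\infty\le C(\sqrt{r/n}+r/n)\to0$. Therefore $\|\Sigma-\widetilde\Sigma\|_\infty\le d/(n+d)+2\beta+o(1)$. It remains to check that $\widetilde\Sigma\preceq\Sigma$.

Take $\Sigma$ diagonal and write the data matrix as $Z\Sigma^{1/2}$, where $Z$ is an $n\times d$ standard Gaussian matrix. Let $\Pi$ be the spectral projector of $H=Z\Sigma Z^\top/n$ on $(\beta,\infty)$. The singular value decomposition shows that
$$(G-\beta)_+\preceq\frac1n\Sigma^{1/2}Z^\top\Pi Z\Sigma^{1/2}\preceq\frac{\|\Pi Z\|_\infty^2}n\,\Sigma.\tag{4.11}$$

Split $Z=(Z_1,Z_2)$ after column $k=\min\{d,\lceil\sqrt{nr}\rceil\}=o(n)$, and write $H=H_1+H_2$ accordingly. Either $H_2=0$ or $\|H_2\|_\infty\le r/k+\|G-\Sigma\|_\infty\to0$. If $P$ is the projector on the range of $Z_1$, then $(I-P)H=(I-P)H_2$, so
$$\|(I-P)\Pi\|_\infty\le\|H_2\|_\infty/\beta\to0.$$

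An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+x$ with probability at least $1-e^{-x^2/2}$ [7]. Since $P$ has rank at most $k$ and is independent of $Z_2$,
$$\|PZ\|_\infty^2\le\|Z_1\|_\infty^2+\|PZ_2\|_\infty^2\le(1+o(1))(n+d),\qquad\|Z\|_\infty=O(\sqrt{n+d}).$$
Hence
$$\|\Pi Z\|_\infty\le\|PZ\|_\infty+\|\Pi(I-P)\|_\infty\|Z\|_\infty\le(1+o(1))\sqrt{n+d}.$$
By (4.11), $\widetilde\Sigma\preceq\Sigma$ with probability tending to one.

*Lower bound.* Draw $h\sim\mathcal N(0,I_{d-1})$, and sample from
$$X=\sqrt{1-\beta}\ \big(z_1,\ \tau(z'+hz_1)\big),\qquad(z_1,z')\sim\mathcal N(0,I_d).$$
For $\tau>0$ small enough, $\mathrm{Tr}(\Sigma)\le1$ with probability at least $1-1/n$ over $h$.

Given any estimator, define $\widehat h$ by $\widetilde\Sigma e_1=\widetilde\Sigma_{11}v$ with $v=(1,\tau\widehat h)$, taking $\widehat h=0$ if $\widetilde\Sigma_{11}=0$. If $0\preceq\widetilde\Sigma\preceq\Sigma$, the Cauchy–Schwarz inequality gives $\widetilde\Sigma_{11}\,v\otimes v\preceq\Sigma$. Put $U=\|\widehat h-h\|^2$. Since $\langle\Sigma^{-1}v,v\rangle=(1+U)/(1-\beta)$, we obtain
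$$\|\Sigma-\widetilde\Sigma\|_\infty\ge1-\beta-\widetilde\Sigma_{11}\ge(1-\beta)\frac U{1+U}.$$

Given the sample, $h$ is Gaussian with covariance $(1+\chi_n^2)^{-1}I$, where $\chi^2_n$ is the sum of the observed values of $z_1^2$. By Anderson's inequality, $U$ is stochastically larger than $\chi^2_{d-1}/(1+\chi^2_n)$, with independent chi-square variables. Thus $U/(1+U)\ge d/(n+d)-\beta$ with probability tending to one. It follows that $\Delta_+(\mathcal G(r))\ge d/(n+d)-2\beta$ for large $n$. ∎

### 4.7 Proof of Proposition 3.4

Write $\Sigma=\sum_{j\ge1}\lambda_je_j\otimes e_j$ with all $\lambda_j>0$. For $m>n$, identify $\mathbb R^m$ with the span of $e_1,\dots,e_m$. Put
$$\theta_u=\sum_{j\le m}u_j\lambda_j^{-1/2}e_j\quad(u\in\mathbb R^m),\qquad Z_m=\big(\lambda_j^{-1/2}\langle X_i,e_j\rangle\big)_{i\le n,\,j\le m}.$$
Let $\mathbb P$ be the law of the sample under $\mathcal N(0,\Sigma)$. Let $\mathbb P_m$ be its law when $u$ is drawn uniformly on the unit sphere of $\mathbb R^m$ and the covariance is
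$$\Sigma_u=\Sigma^{1/2}(I-u\otimes u)\Sigma^{1/2}\preceq\Sigma.$$

Under both laws, $Z_m$ is invariant under orthogonal transformations of $\mathbb R^m$. The other coordinates are independent of $Z_m$ and have the same distribution under both. The total variation between $\mathbb P$ and $\mathbb P_m$ is therefore that between the two laws of $Z_mZ_m^\top$, which are $n\times n$ Wishart laws with $m$ and $m-1$ degrees of freedom. Their density ratio is proportional to $\det(Z_mZ_m^\top/m)^{1/2}$, which tends to $1$ in $L^1$. So this total variation tends to zero as $m\to\infty$.

Consider the decreasing sequence of events
$$\Omega_m=\big\{0\preceq\widetilde\Sigma\preceq\Sigma,\ \text{ and }\ \widetilde\Sigma\theta_v=0\text{ for all }v\in\ker Z_m\big\}.$$
The inequalities $0\preceq\widetilde\Sigma\preceq\Sigma_u$ imply $\widetilde\Sigma\theta_u=0$. Given the sample, $u$ is uniform on the unit sphere of $\ker Z_m$, by invariance, so it almost surely avoids any given proper subspace of this kernel. Hence $\mathbb P_m(\Omega_m)\ge1-\epsilon$, and therefore $\mathbb P(\bigcap_m\Omega_m)\ge1-\epsilon$.

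On this intersection, fix $j$. For $m\geq j$, let $v$ be the projection of $e_j$ on $\ker Z_m$, and $z_j$ the $j$-th column of $Z_m$. Then
$$\|\widetilde\Sigma^{1/2}\theta_{e_j}\|^2=\|\widetilde\Sigma^{1/2}\theta_{e_j-v}\|^2\le\|e_j-v\|^2=z_j^\top(Z_mZ_m^\top)^{-1}z_j .$$
The right-hand side tends to zero almost surely, by the law of large numbers. Thus $\widetilde\Sigma e_j=0$ for all $j$. As $\widetilde\Sigma$ also vanishes on $\ker\Sigma$, it is zero. ∎

## Appendix A. Concave functions of operators

A concave function need not preserve the order of operators, but it does so up to a constant. This is classical in interpolation theory (Peetre [17]). We include the short proof.

**Lemma A.1.** *Let $g$ be a tolerance and $\sigma=g(0)$. If $0\preceq M\preceq aM'$ with $a\ge1$, then $g(M)\preceq2a\,g(M')$. Moreover $g(M+\sigma)\preceq2g(M)$.*

*Proof.* There are $\beta\ge0$ and a finite positive measure $\mu$ on $(0,\infty)$ such that
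$$g(x)=\sigma+\beta x+\int\min\{x,s\}\,d\mu(s).$$
Replacing $\min\{x,s\}$ by $xs/(x+s)$ defines an operator monotone function $f$ with $f\le g\le2f$. By concavity, $g(ax)\le ag(x)$. Hence
$$g(M)\preceq2f(M)\preceq2f(aM')\preceq2a\,g(M').$$
The last claim follows from $g(x+\sigma)\le g(x)+\sigma\le2g(x)$. ∎

**Lemma A.2.** *If $0\preceq M\preceq\Sigma$ and $\|M\|_\infty\le\Delta$, then $M\preceq2g(\Sigma)$ for $g(x)=\min\{x,\Delta\}$.*

*Proof.* Split $\theta=\theta_++\theta_-$ along the spectral subspaces of $\Sigma$ associated with $(\Delta,\infty)$ and $[0,\Delta]$. Since $M\succeq0$,
$$\langle M\theta,\theta\rangle\le2\langle M\theta_+,\theta_+\rangle+2\langle M\theta_-,\theta_-\rangle\le2\Delta\|\theta_+\|^2+2N(\theta_-)=2\langle g(\Sigma)\theta,\theta\rangle.\qquad∎$$
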